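# The Price of Sample-Wise Weights in Clustered Federated Learning: Sharp Rates and Collapse After Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (FL) trains several models and lets each client combine them. The HCFL⁺ method of Guo, Tang and Lin gives every training sample its own clustering weights, with a freedom controlled by a parameter $\tilde\mu$, but predicts with client-wise weights only. We determine how much accuracy this mismatch can cost for the FedEM backbone with unrestricted predictors and $C\ge3$ classes. The worst-case excess error is exactly $\tilde\mu$ for identical clients, and of order $\min\{1,\sqrt{\tilde\mu}+C\tilde\mu\}$ under feature shift. Under concept shift, when the client weights can express the concepts, it is of order $\min\{1,\sqrt{C\tilde\mu}\}$. The upper bounds hold at every local solution, for any number of clients and clusters, and the lower bounds hold at global solutions. We also characterize the attainable predictions by apportionment inequalities, and prove that splitting a Bayes-optimal model can drive the iteration to a classifier determined by the signs of its initial perturbation.

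## 1 Introduction

In Federated Learning (FL), clients with different data distributions train models together. Soft clustered methods such as FedEM (Marfoq et al., 2021) learn $K$ predictors and one vector of mixing weights per client. Guo et al. (2025) observed that samples of the same client may belong to different clusters. Their method HCFL⁺ therefore adds sample-wise weights, tied to the client-wise weights by a KL penalty.

**The sample-wise weights see the label.** They are unavailable at test time, so HCFL⁺ replaces them by the client-wise weights. During training, however, they reward each predictor for committing to one label, since a sample can move its weight toward whichever predictor turned out to be right. We ask: *how much classification accuracy can be lost by training with one set of weights and predicting with the other?*

**The question is visible in the reported experiments.** With the FedEM backbone, the ablation of Guo et al. gives CIFAR10 test accuracies of 62.43, 60.48 and 53.33 for $\tilde\mu=0,\ 0.1,\ 0.4$. The ordering is the same in their other three settings. Their convergence theorem assumes that correct binary weights are given, so it does not address this effect.

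Our contributions are as follows.

- We determine the worst-case excess error exactly for identical clients, and up to absolute constants under feature shift and under concept shift. Under either shift, it vanishes if and only if $C\tilde\mu\to0$.
- Without concept shift, we characterize the predictions at local solutions, up to boundary cases. For two plausible labels per input and $\tilde\mu\le3-2\sqrt2$, this gives the exact price $\frac12\sqrt{\tilde\mu}(1+\tilde\mu)$.
- For sufficiently noisy binary labels, we find the limit of the iteration after a split. It converges to two complementary deterministic classifiers, selected by the initial perturbation.

## 2 Related Works

Convergence guarantees for clustered FL include those of Ghosh et al. (2020), Marfoq et al. (2021) and Ma et al. (2022). All three use client-wise weights.

Fitting one parameter per observation can cause inconsistency (Neyman & Scott, 1948). For hard assignment, which is the endpoint $\tilde\mu=1$, Bryant & Williamson (1978) proved asymptotic bias, and Kearns et al. (1997) compared the objective with that of EM. These works concern parameters and densities, and do not treat intermediate $\tilde\mu$.

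Closest to our mechanism are studies of jointly trained ensembles. Jeffares et al. (2023) show that members inflate their diversity. Lin et al. (2026) show that softmax gradients vanish near configurations of one-hot members. The mixture likelihood in these works is the endpoint $\tilde\mu=0$, where no local solution in our setting has any excess error. For every $\tilde\mu>0$ we show that even global solutions do, and we find the sharp rates. We know of no earlier risk bound for this objective.

We borrow several ideas. Working with unrestricted predictors, one input at a time, is standard in calibration theory (Bartlett et al., 2006). With the predictors and client weights frozen, the sample-weight update is the selection–mutation recursion of Kingman (1978). Lemma A.2 adapts the dual formula for KL projections used by Honda & Takemura (2010).

## 3 Revisiting HCFL⁺: Objective and Solutions

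A *federation* is a distribution $P$ of (client $i$, input $x$, label $y\in[C]$) on a finite set. Write $\eta_i(y|x)=P(y\mid i,x)$, and $\mathbb E_i$ for expectation given $i$. The $K$ predictors, or *heads*, are arbitrary conditional distributions $q_k(\cdot|x)$. Client $i$ has weights $\pi_i$ in the simplex $\Delta_K$ and deploys
$$p_i(y|x)=\sum_k\pi_{ik}q_k(y|x).$$
It predicts the most probable label $\hat y_i(x)$, with ties going to the smallest label. The *excess error* is
$$\mathcal E=\mathbb E\big[\max_y\eta_i(y|x)-\eta_i(\hat y_i(x)|x)\big].$$

**Objective.** Throughout,
$$a=\tilde\mu\in(0,1),\qquad \lambda=\frac{1-a}{a},\qquad \varepsilon=\frac1\lambda .$$
In the notation of Guo et al., $\lambda=\mu N$ and $\pi=\tilde\Omega$. Maximizing their objective over the sample-wise weights $\omega$ gives
$$F(q;\pi)=\mathbb E\,\Phi\big(\pi_i,(q_k(y|x))_k\big),\qquad \Phi(\pi,L)=\max_{\omega\in\Delta_K}\big\{\log\langle\omega,L\rangle-\lambda\,\mathrm{KL}(\pi\|\omega)\big\}.\tag{1}$$

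**Updates.** For each sample $(i,x,y)$, HCFL⁺ iterates
$$\gamma^{t+1}_k\propto\omega^t_kq^t_k(y|x),\qquad \pi^{t+1}_{ik}=\mathbb E_i\frac{\pi^t_{ik}q^t_k(y|x)}{p^t_i(y|x)},\qquad \omega^{t+1}=a\gamma^{t+1}+(1-a)\pi_i^{t+1}.\tag{2}$$
It then increases $\mathbb E\sum_k\gamma_k^{t+1}\log q_k(y|x)$ over the heads. Thus $\pi$ follows EM for the ordinary likelihood, while the heads optimize (1).

**Definition 3.1.** A pair $(q,\pi)$ is a *local* (respectively *global*) *solution* if each $\pi_i$ maximizes $\mathbb E_i\log p_i(y|x)$ with a finite value, and $q$ is a local (respectively global) maximizer of $F(\cdot;\pi)$.

**Three scenarios.** We take the supremum of $\mathcal E$ over all $K$, all federations and all local solutions in three nested classes.

- $\rho_{\rm id}$: all clients have the same distribution.
- $\rho_{\rm feat}$: there is no concept shift. That is, $\eta_i(\cdot|x)=\eta(\cdot|x)$, while the input distributions are arbitrary.
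- $\rho_{\rm con}$: the federation is arbitrary and $\pi$ is *adequate*, meaning that some heads $r$ satisfy $\sum_k\pi_{ik}r_k(\cdot|x)=\eta_i(\cdot|x)$ whenever $P(i,x)>0$.

A star, as in $\rho^*_{\rm id}$, restricts the supremum to global solutions.

Adequacy is automatic without concept shift. In general it excludes errors caused by having too few or badly assigned clusters. At $a=0$ the objective is $\mathbb E\log p_i$, which is concave in $q$, so all three suprema are zero. They therefore isolate the cost of the sample-wise weights.

## 4 The Price of Sample-Wise Weights

### 4.1 Sharp Rates Under Diverse Distribution Shifts

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $a\in(0,1)$ and $C\ge3$,
$$\rho^*_{\rm id}=\rho_{\rm id}=a,$$
$$c\min\{1,\sqrt a+Ca\}\le\rho^*_{\rm feat}\le\rho_{\rm feat}\le\sqrt{3\varepsilon}+3C\varepsilon,$$
$$c\min\{1,\sqrt{Ca}\}\le\rho^*_{\rm con}\le\rho_{\rm con}\le\sqrt{2C\varepsilon}.$$

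The bounds match, since $\mathcal E\le1$ and $\varepsilon\le2a$ for $a\le\frac12$. Heterogeneity alone raises the price from $a$ to order $\sqrt a$, even when every client has the same Bayes classifier. With about $1/a$ classes the price is a constant.

### 4.2 Which Predictions Can Be Learned

**Theorem 4.2.** Without concept shift, every local solution satisfies, at each input $x$ and for all labels $y,z$,
$$\eta_z\;\mathbb E\Big[\frac{p_y}{p_z+\varepsilon}\Big]\le\eta_y.\tag{3}$$
Here $\eta=\eta(\cdot|x)$, and $p=p_i(\cdot|x)$ with $i\sim P(\cdot|x)$.

Conversely, let $\eta$ have support $Y\subsetneq[C]$. Let $p$ be a random probability vector taking finitely many rational values, each with support $Y$. Suppose (3) is strict for all distinct $y,z\in Y$. Then some federation without concept shift has a local solution, with one-hot heads, that realizes $\eta$ and the law of $p$ at every input.

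For deterministic $p$, put $n_y=\lambda p_y$. Then (3) reads $\eta_z/(n_z+1)\le\eta_y/n_y$. This is the Jefferson–D'Hondt condition (Balinski & Young, 1982) for dividing $\lambda$ fractional seats among parties with votes $\eta$. However many clusters are used, the guarantee is that of a parliament with $\lambda$ seats. At $\tilde\mu=0.4$, there are $1.5$ seats.

**Corollary 4.3.** Let $C\ge3$ and $a\le3-2\sqrt2$. Over federations without concept shift in which each input has at most two possible labels, the supremum of $\mathcal E$ over local solutions is exactly $\frac12\sqrt a\,(1+a)$.

At $\tilde\mu=0.1$ this is 17.4 percentage points, against 10 for identical clients.

### 4.3 Collapse After Splitting

HCFL⁺ splits a cluster by halving its weights. The next result follows the iteration from such a state.

**Theorem 4.4.** Consider one client with $C=K=2$, and suppose $|\eta(1|x)-\eta(2|x)|<a/(2-a)$ for all $x$. Run (2) from $\pi^0=\omega^0=(\frac12,\frac12)$, with the exact head update $q_k^{t+1}(y|x)\propto\eta(y|x)\gamma_k^{t+1}(x,y)$.

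Let both initial heads be sufficiently close to $\eta$, and different from each other at every input. Let $h(x)$ be the label with $q^0_1(h(x)|x)>q^0_2(h(x)|x)$. Then
$$q_1^t(h(x)|x)\to1,\qquad q_2^t(h(x)|x)\to0,\qquad \pi_1^t\to P(y=h(x)).$$

Unless the last limit is $\frac12$, the deployed classifier eventually equals $h$ or its complement. For independent random signs on $n$ equally likely inputs, its accuracy is $\frac12+O_P(n^{-1/2})$. At $\tilde\mu=0.4$, the Bayes accuracy from which it started can be arbitrarily close to 62.5%.

## 5 Conclusion and Limitations

Sample-wise weights have a price that persists with unlimited data and exact optimization. On heterogeneous clients, a uniform guarantee requires $\tilde\mu\ll1/C$. When the client weights are adequate, refitting the heads to optimality at $\tilde\mu=0$ removes the price.

The rates are worst-case. The lower bounds under shift use many clients and clusters, and their constants are not optimized. We treat unrestricted heads, a number of clusters that has stopped changing, and the FedEM backbone. The FedRC backbone, for which Guo et al. report a gain from positive $\tilde\mu$, is not covered. We report no new experiments.

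## Contents of Appendix

- **Appendix A** analyzes the optimization over sample-wise weights.
- **Appendix B** proves Theorems 4.1 and 4.2 and Corollary 4.3.
- **Appendix C** proves Theorem 4.4.

## A Analysis of the Optimization Steps

Let $L\in[0,1]^K\setminus\{0\}$ and $p=\langle\pi,L\rangle$.

**Lemma A.1.** Let $\omega$ attain $\Phi(\pi,L)$, and put $Z=\langle\omega,L\rangle$. Then:

(a) $\log p\le\Phi\le\log Z$ and $Z\le(1-a)p+a$.

(b) $\omega_k/Z\ge\pi_k/(p+\varepsilon)$.

(c) If $p>a$, then $\omega_k/Z\le\pi_k/(p-a)$. In particular, $\omega_k=0$ whenever $\pi_k=0$.

*Proof.* On the support of $\omega$, which contains that of $\pi$, the quantity $L_k/Z+\lambda\pi_k/\omega_k$ is constant. Averaging under $\omega$ shows that the constant is $1+\lambda=1/a$. Hence, for all $k$,
$$\omega_k=a\,\omega_kL_k/Z+(1-a)\pi_k .$$
Multiplying by $L_k\le1$ and summing bounds $Z$. The choice $\omega=\pi$ and the nonnegativity of KL give the rest of (a). Finally, $\omega_k/Z=(1-a)\pi_k/(Z-aL_k)$ whenever $\pi_k>0$ or $Z>a$. Together with (a), this gives (b) and (c). ∎

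Let $g(u)=(1+u)\log(1+u)-u\log u$. For $s>0$ and $t\in[0,1]$, define
$$\psi(s)=g(\lambda s)-g(\lambda),\qquad \varphi_s(t)=-\lambda\log\Big(1-\frac{t}{1+\lambda s}\Big),$$
and extend $\psi$ continuously to $0$. Differentiation gives
$$\varphi_s'(0)=\frac1{s+\varepsilon}\le\psi'(s)=\varphi_s(1)\le\frac1s=\varphi_s'(1),\qquad -\psi''(s)=\frac1{s(s+\varepsilon)}.$$

**Lemma A.2.** For every $s>0$,
$$\Phi(\pi,L)\le\psi(s)-s\psi'(s)+\sum_k\pi_k\varphi_s(L_k).\tag{4}$$
If $L$ is binary and $s=p>0$, both sides equal $\psi(p)$. Moreover,
$$\Phi(\pi,L)\le\psi(p)-\frac{\lambda}{2(1+\lambda p)^2}\sum_k\pi_kL_k(1-L_k).\tag{5}$$

*Proof.* Put $W=a+(1-a)s$ and $b_k=1-aL_k/W>0$. For any $\omega$, let $\zeta=\langle\omega,L\rangle/W$. Jensen's inequality gives
$$-\mathrm{KL}(\pi\|\omega)+\sum_k\pi_k\log b_k\le\log(1-a\zeta).$$
The bound $\log u\le u-1$ gives $\log\zeta+\lambda\log\frac{1-a\zeta}{1-a}\le0$. Therefore
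$$\Phi\le\log W+\lambda\log(1-a)-\lambda\sum_k\pi_k\log b_k,$$
which is (4). For binary $L$ and $s=p$, the vector $\omega_k=(1-a)\pi_k/b_k$ is a probability vector that makes both inequalities tight.

For (5), take $s=p$ and use $\varphi_p(0)=0$ and $\varphi_p''\ge\lambda/(1+\lambda p)^2$. If $p=0$, let $s\downarrow0$. ∎

## B Theoretical Study of the Excess Error

### B.1 Definitions

For fixed $\pi$, the objective separates over inputs. At a fixed input we write $w_i=P(i|x)$, $\eta_{iy}$, $p_{iy}$ and $q_{ky}$. The *value* of client $i$ is $\sum_y\eta_{iy}\Phi(\pi_i,q_{\cdot y})$. The one-hot distribution on label $y$ is $e_y$. A head is *idle* at an input if every client present there gives it weight zero.

**Definition B.1.** A *pattern* is a federation with a single input, a set $H$ of heads, and prescribed client weights, such that:

- each $\pi_i$ is uniform on a set $S_i\subseteq H$;
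- $H$ includes $C$ idle heads;
- some *null label* has probability zero for every client.

The weights of a pattern need not maximize the likelihood. Lemma B.3 repairs this.

### B.2 Preliminaries and Lemmas

**Lemma B.2 (First-order conditions).** Let $q$ be a local maximizer of $F(\cdot;\pi)$ with finite value. Fix an input, take optimal sample weights $\omega^{iy}$ with the corresponding $Z_{iy}$, and put
$$G_{ky}=\sum_iw_i\eta_{iy}\,\omega_k^{iy}/Z_{iy},$$
omitting terms with $w_i\eta_{iy}=0$. Then:

(a) $\sum_{k,y}G_{ky}r_{ky}\le1$ for all heads $r$.

(b) If $q_{ky}>0$, then $G_{ky}\ge G_{kz}$ for all $z$.

(c) $p_{iy}\ge w_i\eta_{iy}-a$.

*Proof.* Freezing the sample weights gives a lower bound on $F$ that is tight and differentiable at $q$. So $q$ is a local maximizer of this bound. Its gradient is proportional to $G$, and $\sum_{k,y}G_{ky}q_{ky}=1$. This gives (a) and (b). Taking every $r_k=e_y$ in (a) gives $w_i\eta_{iy}\le Z_{iy}\le p_{iy}+a$. ∎

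**Lemma B.3 (Lifting).** Take a pattern, with heads $q$ such that $p_{iy}>0$ whenever $\eta_{iy}>0$. There is a federation, with heads and likelihood-maximizing client weights, that at every input is a copy of the pattern with additional idle heads. If $q$ maximizes $F$ for the pattern, the result is a global solution. The excess error, adequacy and absence of concept shift are all preserved.

*Proof.* Let the inputs be the injections $x:H\to[K]$. Draw $x$ uniformly, independently draw $(i,y)$ from the pattern, and give the sample to a client named $(i,x(S_i))$. Client $(i,S)$ has uniform weights on $S$. At input $x$, head $x(j)$ outputs $q_j$ for each $j\in H$, and the remaining heads output the null label.

The log-likelihood is concave in the client weights. It therefore suffices to show that its partial derivatives $\mathbb E_{(i,S)}[q_k(y|x)/p_{iy}]$ equal $1$ on $S$ and are at most $1$ elsewhere.

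For $k\in S$, the preimage $x^{-1}(k)$ is uniform on $S_i$, so the derivative is $1$. For $k\notin S$, the probability that $k\in x(H)$ is at most $|H|/K$. The derivative is then at most $|H|/(Kp_{\min})$, where $p_{\min}=\min\{p_{iy}:\eta_{iy}>0\}$. This is below $1$ for large $K$.

Finally, moving sample weight among idle heads does not change the penalty. Thus $C$ idle heads equal to $e_1,\dots,e_C$ do at least as well as any family of idle heads, and the additional heads do not raise the maximum of $F$. They cannot lower its value at $q$. ∎

Fix $\delta=1/100$ and $c_1=\delta^2/24$. Given a set $S$ of heads, call $L$ *pure* if $b=\sum_{k\in S}L_k$ satisfies $|b-1|\le\delta$ and some $k\in S$ has $L_k\ge1-\delta$. The other entries in $S$ then sum to at most $2\delta$. A label $y$ is pure if $q_{\cdot y}$ is.

**Lemma B.4 (Reward for purity).** Let $\pi$ be uniform on $S$, with $|S|=m$ and $\tau=m\varepsilon\le1$. Put $\alpha=\psi'(1/m)/m\le1$. Then
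$$\Phi(\pi,L)\le\psi(1/m)+\alpha(b-1)-c_1\min\{|b-1|,(b-1)^2\}-c_1\tau\,\mathbf 1\{L\text{ is not pure}\}.$$

*Proof.* The concave function $b\mapsto\psi(b/m)$ has second derivative $-1/(b(b+\tau))$, which is at most $-1/6$ on $(0,2]$. So it lies below its tangent at $1$ by at least $\frac1{12}\min\{|b-1|,(b-1)^2\}$.

If $|b-1|>\delta$, half of this gap is at least $c_1\tau$. If $|b-1|\le\delta$ and $L$ is not pure, the term subtracted in (5) is at least $\tau b\delta/(2(b+\tau)^2)\ge c_1\tau$. ∎

### B.3 Main Results

#### Proof of Theorem 4.2

Lemmas B.2(b) and A.1(b) give
$$\eta_y=\sum_kq_{ky}G_{ky}\ge\sum_kq_{ky}G_{kz}\ge\eta_z\sum_iw_i\frac{p_{iy}}{p_{iz}+\varepsilon}.$$

For the converse, let $m$ be a common denominator of the values of $p$. Build a pattern with $m$ heads equal to $e_y$ for each $y\in Y$, and with one-hot idle heads. To draw a client, draw $p$ and then select a uniformly random set of $mp_y$ heads of each label $y$. A head $k$ of label $y$ then has $\mathbb E[\pi_{ik}\mid p]=p_y/m$.

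Apply (4) with $s=p_{iz}$ to every client $i$ and label $z\in Y$. This bounds $F(r;\pi)$ by a constant plus $\sum_kH_k(r_k)$, with equality at $r=q$. Idle heads do not appear in the bound, and a head of label $y$ has
$$H_k(r_k)=\frac1m\,\mathbb E\Big[p_y\sum_{z\in Y}\eta_z\varphi_{p_z}(r_{kz})\Big].$$
At $e_y$, its partial derivative in coordinate $y$ is $\eta_y/m$. In any other coordinate $z$ it is $\eta_z\mathbb E[p_y/(p_z+\varepsilon)]/m$, which is strictly smaller. So $q$ is a local maximizer of the bound, and hence of $F$, whatever idle heads are present. Lemma B.3 completes the proof. ∎

#### Upper bounds in Theorem 4.1

Fix an input, and let $z$ be a Bayes label.

*Identical clients.* By strict concavity of the logarithm, all clients have the same $p_y$ on the support of $\eta$. By (3), $p_y=0$ elsewhere. Put $\nu=\eta_z/(p_z+\varepsilon)$. Then (3) gives $\eta_y\ge\nu p_y$. Summing over $y\ne z$ and adding $\eta_z$ gives $1\ge\nu(1+\varepsilon)$. Since $p_{\hat y}\ge p_z$,
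$$\eta_z-\eta_{\hat y}\le\nu\varepsilon\le\frac{\varepsilon}{1+\varepsilon}=a.$$

*Feature shift.* By (3), labels with $\eta_y=0$ are never predicted. For any other label $y$, put
$$\Delta_y=\eta_z-\eta_y,\qquad R=\frac{\eta_z(p_y+\varepsilon)}{\eta_y(p_z+\varepsilon)}.$$
Summing (3) over $y$ shows that $\eta_j\mathbb E[1/(p_j+\varepsilon)]\le1$ for every label $j$. Combined with (3), this gives $\mathbb ER\le1+\varepsilon/\eta_y$ and $\mathbb ER^{-1}\le1+\varepsilon/\eta_z$.

The variable $R+R^{-1}-2$ is nonnegative. When $\hat y=y$ we have $R\ge\eta_z/\eta_y\ge1$, so it is at least $\Delta_y^2/(\eta_y\eta_z)$. Markov's inequality yields
$$P(\hat y=y\mid x)\,\Delta_y^2\le\varepsilon(\eta_y+\eta_z).$$
If $\eta_y\ge\eta_z/2$, the right side is at most $3\varepsilon\eta_y$. By Cauchy–Schwarz, these labels contribute at most $\sqrt{3\varepsilon}$ in total. Every other label has $\eta_y+\eta_z\le3\Delta_y$ and contributes at most $3\varepsilon$.

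*Concept shift.* Put $u_{iy}=p_{iy}+\varepsilon$. Use the heads $r$ given by adequacy in Lemma B.2(a). With Lemma A.1(b), this gives $\sum_iw_i\sum_y\eta_{iy}^2/u_{iy}\le1$. Equivalently,
$$\sum_iw_i\chi_i\le C\varepsilon,\qquad\text{where }\chi_i=\sum_y\frac{(\eta_{iy}-u_{iy})^2}{u_{iy}}.$$
A client with Bayes label $z$ that predicts $y\ne z$ loses at most
$$|\eta_{iz}-u_{iz}|+|\eta_{iy}-u_{iy}|\le\sqrt{(1+2\varepsilon)\chi_i}.$$
Jensen's inequality proves the bound for $\varepsilon\le\frac12$. For larger $\varepsilon$ it is trivial. ∎

#### Lower bounds in Theorem 4.1

**Step 1: identical clients.** Take one client with $\pi=(\frac12,\frac12)$ and two equally likely inputs, both with $\eta=(\frac{1-a}2,\frac{1+a}2,0,\dots,0)$. Use heads $(e_1,e_2)$ at one input and $(e_2,e_1)$ at the other. By symmetry and concavity, $\pi$ maximizes the likelihood. The client predicts label $1$, so $\mathcal E=a$. Its value is $\psi(\frac12)$, and we show that this is maximal.

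Since $\Phi$ is nondecreasing in $L$, it suffices to consider heads supported on $\{1,2\}$. The function $e^{\Phi(\pi,\cdot)}$ is symmetric, and it is convex as a supremum of linear functions. Moving the two heads apart with their mean fixed therefore cannot decrease the value. So we may assume that they are $e_y$ and $se_y+(1-s)e_z$, with $\{y,z\}=\{1,2\}$ and $s<1$.

By (4) and the identity $\Phi(\pi,\theta L)=\Phi(\pi,L)+\log\theta$, the value is at most
$$\psi(\tfrac12)+\tfrac12\eta_y\varphi_{1/2}(s)+\eta_z\log(1-s).$$
The inequality $1-us\ge(1-s)^u$, with $u=2/(2+\lambda)$, gives $\frac12\varphi_{1/2}(s)\le-\frac{1-a}{1+a}\log(1-s)$. Since $\frac{1-a}{1+a}\eta_y\le\eta_z$, the value is at most $\psi(\frac12)$. Thus $\rho^*_{\rm id}\ge a$.

This is the only step that uses the tie-breaking rule.

**Step 2: the term $Ca$.** Let $3\le d\le C-2$ and $m=2d$, and suppose $\tau=m\varepsilon\le0.1$. Use one frequent label and $d$ rare labels. Put $p^*=(\frac12,\frac1m,\dots,\frac1m)$, and give every client the label law $\eta_y\propto1/\psi'(p^*_y)$. The bounds on $\psi'$ give
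$$p^*_y/(1+\tau)\le\eta_y\le(1+\tau)p^*_y.$$
Let $w=c_1\tau/48$. Besides its idle heads, the pattern has a set $S$ of $m$ heads and one further head $v$. Its clients are:

- a client $A$ of mass $(1-w)/2$, using $S$;
- a client $B$ of mass $(1-w)/2$, using $\{v\}$;
- for each $k\in S$, a small client of mass $w/m$, using $\{k,v\}$.

Let $q$ maximize $F$. Lemma B.2(c) gives $p_{Ay}>a$ and $q_{vy}>a$ on the support of $\eta$, so Lemma B.3 applies. By Lemma A.1(c), the value of $B$ is $-\mathrm H(\eta)-\mathrm{KL}(\eta\|q_v)$, where $\mathrm H$ is entropy.

Write the value of $A$ as $\sum_y\eta_y\psi(p^*_y)-D$. Apply Lemma B.4 to the rare labels. For the frequent label, use (5) and the tangent to $\psi$ at $\frac12$. The linear terms have nonpositive sum, because $\eta_y\psi'(p_y^*)$ is constant. If $n_0$ rare labels are not pure, it follows that
$$D\ge c_1\tau n_0/(2m).$$

Compare $q$ with the configuration in which $S$ has $mp^*_y$ heads equal to $e_y$, and $q_v=\eta$. There $D=0$, client $B$ has value $-\mathrm H(\eta)$, and each small client has value at least $-\mathrm H(\eta)-\log2$. In any configuration, Lemma A.1(a) and Jensen's inequality bound the value of a small client by
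$$\sum_y\eta_y\log(p_y+a)\le-\mathrm H(\eta)+\log2.$$
Optimality of $q$ therefore gives $D+\mathrm{KL}(\eta\|q_v)\le6w$.

Hence $n_0\le m/4$, so at least $m/4$ distinct heads in $S$ put mass at least $0.99$ on a rare label. By Pinsker's inequality, all entries of $q_v$ are at most $0.6$. The small client of each such head therefore predicts the rare label, and loses at least $1/2.2-1.1/6>1/4$. This proves
$$\rho^*_{\rm feat}\ge w/16=c_1d\varepsilon/384.$$

**Step 3: the square-root terms.** Let $1\le d\le(C-1)/2$ and $m=2d$, and suppose $\tau=m\varepsilon\le\tau_0$. We will choose a small absolute constant $\beta$, and then a small absolute constant $\tau_0<0.1$. Constants in $O(\cdot)$ depend on neither.

Let $n$ be the least odd integer with $n\ge1/(\beta\sqrt\tau)$, and put $t=1/n$. Then $\beta\sqrt\tau/3\le t\le\beta\sqrt\tau$.

The pattern has $d$ groups. Each group has its own two labels $j,j'$, two *shared* heads and $n-1$ *private* heads. Its label law is $(\eta_j,\eta_{j'})=(\frac12+\frac t4,\frac12-\frac t4)$. The clients are:

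- a *hub* of mass $\frac12$, which uses the set $S$ of all $m$ shared heads and has the average of the $d$ label laws;
- for each shared head $k$, a *probe* of mass $1/(2m)$, which uses $k$ and the private heads of its group, and has that group's label law.

Giving each head the law of its group shows that the weights are adequate. For $d=1$ there is no concept shift.

Let $q$ maximize $F$. Whenever $\eta_{iy}>0$ we have $w_i\eta_{iy}\ge1/(5m)$, so Lemma B.2(c) gives $p_{iy}>a$. Hence Lemmas A.1(c) and B.3 apply.

*Most shared heads are nearly one-hot.* For comparison, set the shared heads of each group to $e_j,e_{j'}$, and divide its private heads equally between $e_j$ and $e_{j'}$. The hub then has value $\psi(1/m)$, and each probe has value at least $\psi(\frac12)-O(t^2)$.

At $q$, let $f$ be the fraction of the $m$ labels that are not pure, and put $b_y=\sum_{k\in S}q_{ky}$. The hub's label probabilities are $(1\pm t/2)/m$, and $\sum_y(b_y-1)\le0$ over these labels. By Lemma B.4, its value is at most
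$$\psi(1/m)+\frac1{2m}\sum_y\Big(t|b_y-1|-c_1\min\{|b_y-1|,(b_y-1)^2\}\Big)-\frac{c_1\tau f}2 .$$
For $t\le c_1$, the middle term is $O(t^2)$.

Let $o_k$ be the mass that shared head $k$ puts outside its group's labels. Its probe has $p_j+p_{j'}\le1-to_k$. We have $1\le\psi'(\frac12)\le2$ and, on $[0,1]$,
$$\psi(p)\le\psi(\tfrac12)+\psi'(\tfrac12)(p-\tfrac12)-\tfrac14(p-\tfrac12)^2.$$
By (5), the probe's value is therefore at most $\psi(\frac12)-to_k/2+O(t^2)$.

Optimality of $q$ now gives $\tau f+t\bar o=O(t^2)$, where $\bar o$ is the mean of the $o_k$. Thus $f=O(\beta^2)$ and $\bar o=O(\beta)$. Fix $\beta$ so small that at least half the groups are *good*: both labels are pure, and both shared heads have $o_k\le\delta$.

In a good group, each shared head puts more than $2\delta$ on one of the two labels. By purity it puts at least $1-\delta$ there, and the two heads take different labels. Name them $k,k'$ so that $q_{kj}\ge1-\delta$ and $q_{k'j'}\ge1-\delta$.

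*In a good group, the probe of $k'$ errs.* By Lemma A.1(c), only the group's two probes contribute to $G_{vy}$ for a private head $v$. By Lemma B.2(b), the private heads are therefore supported on $\{j,j'\}$. With $s=t\sum_vq_{vj}$, summed over these heads, we have
$$\begin{aligned}
&\text{probe of }k: && p_j\ge s+t-\delta t, && p_{j'}\le1-s-t+\delta t;\\
&\text{probe of }k': && s\le p_j\le s+\delta t, && 1-s-\delta t\le p_{j'}\le1-s.
\end{aligned}$$

Suppose the probe of $k'$ has $p_j\ge p_{j'}$. Then $s\ge\frac12-\delta t$. Some private head thus has $q_{vj}>0$, and so $G_{vj}\ge G_{vj'}$. For small $\tau_0$ we have $a\le\varepsilon\le\tau\le\delta t$, and Lemma A.1(b,c) gives
$$\Big(1+\frac t2\Big)\Big[\frac1{\frac12-2\delta t}+\frac1{\frac12+t-3\delta t}\Big]\ge\Big(1-\frac t2\Big)\Big[\frac1{\frac12+2\delta t}+\frac1{\frac12-t+3\delta t}\Big].$$
The left side is $4-1.8t+O(t^2)$ and the right side is $4+1.8t+O(t^2)$. This is a contradiction for small $\tau_0$.

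So probes of total mass at least $\frac18$ each lose at least $t/2$, and
$$\mathcal E\ge t/16\ge\beta\sqrt{2d\varepsilon}/48.$$

**Step 4: choice of $d$.** If $a$ exceeds a fixed small constant, Step 1 gives all the lower bounds. Otherwise:

- Step 2 with $d=\min\{C-2,\lfloor\lambda/20\rfloor\}$ gives $\rho^*_{\rm feat}\ge c\min\{1,Ca\}$ for $C\ge5$. Step 1 covers $C\le4$.
- Step 3 with $d=1$ gives $\rho^*_{\rm feat}\ge c\sqrt a$.
- Step 3 with $d=\min\{\lfloor(C-1)/2\rfloor,\lfloor\tau_0\lambda/2\rfloor\}$ gives $\rho^*_{\rm con}\ge c\min\{1,\sqrt{Ca}\}$.

The first two bounds combine after halving $c$. ∎

#### Proof of Corollary 4.3

At a given input, name the two labels so that $\eta_{1,2}=(1\pm\Delta)/2$. By (3), $p_1+p_2=1$, and there is no excess error unless $0<\Delta<1$. Put $\zeta=\frac{1-a}{1+a}(2p_1-1)$. The two inequalities (3) for distinct labels are equivalent to
$$\mathbb E\frac1{1\pm\zeta}\le\frac{1+a}{1\pm\Delta}.\tag{6}$$
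Adding them with coefficients $(1\pm s)^2/2$ gives
$$\mathbb E\frac{(s-\zeta)^2}{1-\zeta^2}\le a+(1+a)\frac{(s-\Delta)^2}{1-\Delta^2}.$$
For $s>0$, the left side is at least $s^2P(\zeta\le0)$. The choice $s=\frac{a+\Delta^2}{(1+a)\Delta}$ bounds the excess error by
$$\Delta\,P(\zeta\le0)\le\frac{a(1+a)\Delta}{a+\Delta^2}\le\frac{\sqrt a\,(1+a)}2.$$

For sharpness, take $\Delta=\sqrt a$. Let $\zeta=0$ with probability $\frac{1+a}2$, and $\zeta=\frac{2\sqrt a}{1+a}$ otherwise. Both inequalities (6) are then equalities, and $p_1<1$ provided $a<3-2\sqrt2$.

Now use this pair $(\eta,p)$ with $a$ replaced by $a'<a$. It satisfies (3) strictly for the parameter $a$. Perturb $p$ to rational values, moving the lower value of $p_1$ strictly below $\frac12$, and apply Theorem 4.2. Letting $a'\uparrow a$ completes the proof. ∎

## C Dynamics After a Split

We prove Theorem 4.4. Choose $b\in(\frac12,\frac1{2-a})$ such that every $\eta(y|x)$ lies in $I=[1-b,b]$. Put $\sigma=1-(2-a)b>0$.

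At time $t\ge1$ and input $x$, let $u$ and $v$ be the values of $\gamma_1^t$ on the label $h(x)$ and on the other label. Write $\eta=\eta(h(x)|x)$, $\pi=\pi_1^t$ and $\nu=\eta u+(1-\eta)v$. With primes denoting the next iterate and $U\in\{u,v\}$, the updates give
$$\operatorname{logit}U'=\operatorname{logit}U+\operatorname{logit}\big(aU+(1-a)\pi\big)-\operatorname{logit}\nu.\tag{7}$$
The heads give $h(x)$ the probabilities $q_1=\eta u/\nu$ and $q_2=\eta(1-u)/(1-\nu)$. Put $p=\pi q_1+(1-\pi)q_2$. Since $\eta-p=(\nu-\pi)(q_1-q_2)$, the update of the client weight is
$$\pi'=\pi+\mathbb E_x[\kappa(\nu-\pi)],\qquad \kappa=\frac{\pi(1-\pi)(q_1-q_2)^2}{p(1-p)}\in[0,1].\tag{8}$$
These equations are invariant under $(u,v,\eta,\pi)\mapsto(1-v,1-u,1-\eta,1-\pi)$. At $t=1$ we have $u>v$. For initial heads close enough to $\eta$, also $\pi\in I$, and $\nu\in I$ at every input.

**Step 1: $\pi$ and $\nu$ remain in $I$.** By (8), $\pi'\in I$. By symmetry it remains to show that $\nu'\le b$.

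Increasing $\pi$ increases $\nu'$. Adding a common amount to $\operatorname{logit}u$ and $\operatorname{logit}v$ raises $\operatorname{logit}\nu$ at the rate
$$\frac{\eta u(1-u)+(1-\eta)v(1-v)}{\nu(1-\nu)}\le1,$$
so by (7) this also increases $\nu'$. We may therefore assume $\pi=\nu=b$. Then (7) becomes
$$U'-U=a(U-b)f(U),\qquad f(s)=\frac{s(1-s)}{b(1-b)+a(s-b)^2},$$
and hence $\nu'-b=a\eta(u-b)\big(f(u)-f(v)\big)$.

Write $v=b(1-\xi)$ with $0<\xi<1$. Since $\eta\le b$, we have $u\ge b+(1-b)\xi$. The function $f$ is decreasing on $[b,1]$, and
$$J(\theta)=(1-\xi)\frac{1+\theta\xi}{1+a\theta\xi^2}$$
is increasing in $\theta>0$. Therefore
$$f(u)\le f\big(b+(1-b)\xi\big)=J\Big(\frac{1-b}b\Big)\le J\Big(\frac b{1-b}\Big)=f(v),$$
which proves $\nu'\le b$.

**Step 2: the heads separate.** Put $D=\operatorname{logit}u-\operatorname{logit}v>0$. By (7), $D'-D\ge4a(u-v)>0$. If $D$ were bounded, then $u-v\to0$. Since $v\le\nu\le u$ and $\nu\in I$, this would force $D\to0$, a contradiction. So $D\to\infty$, and $\min\{1-u,v\}\to0$.

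**Step 3: both heads become one-hot.** By symmetry, assume that $u\ge1-\sigma/2$ at some time. Then $au+(1-a)\pi-\nu\ge\sigma/2$. By (7), $\operatorname{logit}u$ increases by at least $2\sigma$ at every later step, so $u\to1$.

Next,
$$\nu-av-(1-a)\pi\ \ge\ \big[\eta+(1-\eta)v-av-(1-a)\pi\big]-(1-u).$$
The bracket is affine in $v$. It is at least $\sigma$ at $v=0$, and at least $(1-a)(1-b)$ at $v=1$. The left side is thus eventually bounded below by a positive constant, and (7) gives $v\to0$.

It follows that $\nu\to\eta$, $q_1\to1$, $q_2\to0$ and $\kappa\to1$ at every input. By (8), $\pi\to\mathbb E_x\,\eta(h(x)|x)=P(y=h(x))$. ∎
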